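\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Lat}{\mathbb L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Robust Risk Quantization: the Trade-off between Distortion, Number of Scenarios and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk quantization summarizes the law of a risk vector in $\R^d$ by finitely many magnitudes and their propensities. The summary which is optimal in the Wasserstein metric $W_2$ is a discontinuous function of the law. We ask how much accuracy a continuous summary must give up, and how much of it additional atoms can buy back. Let $d\ge2$, $K\ge k\ge2$ and $s=K-k+1$. We compare continuous rules using $K$ atoms with the optimal quantizer using $k$ atoms. The best worst-case ratio of their quadratic distortions, over all square-integrable laws, is shown to be
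\[
\frac Ks\Bigl(1+\frac{kd}{s+d}\Bigr)^2,
\]
up to universal constants and a factor $\log^3(kd)$ in the upper bound. This factor is not needed if $s\le d$, and can always be replaced by a constant depending only on $d$. In particular, doubling the number of atoms still leaves a loss of order at least $\min(k,d)^2$. The result holds with or without an atom fixed at zero, hence also for $k$-means, and the lower bound applies to every summary which can be estimated uniformly from samples.

\medskip
\noindent\textbf{Keywords:} magnitude-propensity; robustness; optimal quantization; $k$-means; continuous selection.
\end{abstract}

\section{Introduction and outline}

A summary of a risk is expected to be short, faithful, and insensitive to small errors in the model. Faugeras and Pag\`es \cite{FP} obtain the first two properties by projecting the law of a loss, in Wasserstein metric, on the laws $(1-p)\delta_0+p\delta_m$. The location $m$ is the magnitude of the risk and the weight $p$ is its propensity. They close their paper with a programme of general risk quantization, with more atoms and with risk vectors. An atom is then a loss scenario, and its weight tells how often this scenario is to be expected.

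The third property is the subject of the present paper. It fails for the projection, because the set of laws with a given number of atoms is not convex. One must therefore settle for a summary which is continuous and only approximately optimal. It is natural to hope that a moderate number of spare scenarios will make the loss of accuracy harmless, since they allow a new configuration to be switched on before the old one is switched off.

We find out to what extent this is so. Let $\Pi_d(k,K)$ be the best factor within which a continuous summary with $K$ atoms can match, for every square-integrable law on $\R^d$, the optimal quadratic distortion with $k$ atoms. Theorem \ref{thm:main} states that, for $d\ge2$ and $K\ge k\ge2$,
\begin{equation}\label{eq:main}
c\,\Psi\le\Pi_d(k,K)\le C\,\Psi\log^3(kd),\qquad
\Psi:=\frac Ks\Bigl(1+\frac{kd}{s+d}\Bigr)^2,
\end{equation}
where $s=K-k+1$ and $c,C>0$ are universal. The order is exactly $k^2K/s$ when $s\le d$, and exactly $(K/s)^3$ when $d$ is fixed.

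The squared term has a geometric meaning. A round cluster can be represented continuously by its barycenter. A closed chain of clusters has no preferred point at which to start placing atoms, and if it is free to turn in $\R^d$, about $d$ spare atoms are needed to follow it. With $s$ spare atoms one can follow about $s/d$ chains. Chains made of $kd/s$ clusters will thus sometimes be contracted to their centers.

The paper is organized as follows. In Section \ref{sec:approach}, we illustrate the discontinuity on a simple example, discuss earlier work and define the price of robustness.

Section \ref{sec:theory} contains the proof of \eqref{eq:main}. The lower bound is a Borsuk--Ulam argument which forces many circles to collapse at the same time. For the upper bound, we reduce the problem to the choice of a lower semicontinuous codebook. Short chains are then served by averaged barycenters, and long chains by means of a random covering of the space.

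In Section \ref{sec:regimes}, we compare the regimes of the formula and draw a consequence for statistical estimation. Section \ref{sec:conclusion} summarizes the results and lists what remains open.

\section{The robust approach to risk quantization}\label{sec:approach}

\subsection{Optimal magnitudes and propensities can jump}

The difficulty is already visible for a scalar loss with three values.

\begin{example}
Let $X$ take the values $0,1,4$ with probabilities $1/2$, $(1-\theta)/2$, $\theta/2$. The optimal magnitude represents either both positive values or only the larger one. This lowers the distortion from $\mathbb E[X^2]$ by $(1+3\theta)^2/2$ or by $8\theta$, respectively. As $\theta$ crosses $1/9$, the optimal pair $(m,p)$ therefore jumps from $(4/3,1/2)$ to $(4,1/18)$. Of two almost identical risks, one is reported as mild and frequent, and the other as severe and rare.
\end{example}

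\subsection{Robustness in risk measurement and in clustering}

Since Hampel \cite{Hampel}, robustness of a statistical functional has been formalized by continuity with respect to the law. For scalar risk measures, the question is studied in \cite{CDS,KSZ}. The magnitude-propensity approach has been extended to three atoms and applied to bank data in \cite{BGMO}, again by exact minimization. For exact minimizers, what is available in general is upper semicontinuity of the set of solutions, see e.g. \cite{Jaffe}. This gives continuity at the laws whose optimal quantizer is unique.

The conflict between stability and accuracy is known for centers of moving points, see \cite{DK}. The closest earlier results that we know concern Lipschitz retractions between spaces of finite sets in Hausdorff distance \cite{Kov16,AK,Kov26}. In particular, Akofor and Kovalev \cite{AK} use the topology of the finite subsets of one circle to show that, in dimension at least two, a retraction onto the sets of at most $k$ points has a Lipschitz constant of order at least $k$. The circle as an obstruction is their idea. Their bound concerns sets without weights, allows no spare point and does not grow with the dimension. Comparing $K$ centers with the best $k$ is customary for approximation algorithms, see e.g. \cite{MMSW}, where the constraint is running time instead of continuity.

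\subsection{Quantization rules and the price of robustness}

Let $\mathcal P_2$ be the space of laws on the Euclidean space $\R^d$ with a finite second moment, endowed with the metric $W_2$. We treat two models together, by fixing a set $Z$ of prescribed centers. The choice $Z=\{0\}$ reserves an atom for the absence of loss, as in \cite{FP}. The choice $Z=\emptyset$ gives ordinary quantization \cite{GL}, that is, $k$-means.

A \emph{codebook} is a finite non-empty set $\Gamma\subset\R^d$ containing $Z$. Let $\mathcal A_k$ be the set of laws carried by a codebook with at most $k$ points. The optimal distortion is
\[
D_k(\mu):=\inf_{\nu\in\mathcal A_k}W_2^2(\mu,\nu)=\inf_{|\Gamma|\le k}\int\dist(x,\Gamma)^2\,\mu(dx).
\]
The function $\sqrt{D_k}$ is $1$-Lipschitz and vanishes exactly on $\mathcal A_k$.

\begin{definition}
A \emph{rule with ratio} $A$ is a map $R:\mathcal P_2\to\mathcal A_K$ such that
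\[
W_2^2(\mu,R\mu)\le A\,D_k(\mu)\qquad\text{for all }\mu\in\mathcal P_2.
\]
The \emph{price of robustness} $\Pi_d(k,K)$ is the infimum of the ratios of continuous rules. A rule is \emph{weakly robust} if its restriction to the laws carried by any given compact set is continuous from total variation to $W_2$.
\end{definition}

Continuous rules are weakly robust. We prove the lower bound for the larger class and the upper bound for the smaller one.

\begin{remark}
Only the law $R\mu$ has to vary continuously. Scenarios may merge, split, or appear anywhere with a small propensity, and no invariance under rotations is assumed.
\end{remark}

Throughout, $d\ge2$, $K\ge k\ge2$, $s=K-k+1$ and $\kappa=K/s$. Note that $\max(1,k/s)\le\kappa\le1+k/s$. The letters $c,C$ denote positive universal constants, $B(x,r)$ is a closed ball, and $[u]:=\min(1,\max(u,0))$.

\section{Theoretical analysis}\label{sec:theory}

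\subsection{Lower bound by simultaneous collapse of circles}

\subsubsection{Discrete laws on a circle}

We use two classical facts.
\begin{itemize}
\item[(V)] A positive measure on $\C$ carried by at most $N$ points, whose moments $\int z^j$ vanish for $1\le j\le N$, is carried by $\{0\}$. This follows from the invertibility of Vandermonde matrices.
\item[(BU)] Let $\mathbb S_i$ be the unit sphere of $\C^{N_i+1}$, $1\le i\le m$. Let $H_{ij}$, $1\le i\le m$, $1\le j\le N_i$, be continuous complex functions on $\prod_i\mathbb S_i$ such that
\[
H_{ij}(\zeta_1\xi^1,\dots,\zeta_m\xi^m)=\zeta_i^{\,j}H_{ij}(\xi^1,\dots,\xi^m)
\]
whenever $|\zeta_1|=\dots=|\zeta_m|=1$. Then they have a common zero.
\end{itemize}
Statement (BU) is a Borsuk--Ulam theorem for the torus, cf. \cite{FH}. Indeed, $H$ is a section of the bundle $\bigoplus_{i,j}\mathcal O_i(j)$ over $\prod_i\C P^{N_i}$, whose Euler number is $\prod_iN_i!\ne0$.

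Fix integers $n,r\ge1$. For $\xi$ in the unit sphere of $\C^{n+r}$, let $z_1,\dots,z_{n+r}$ be the roots of
\[
z^{n+r}+\sum_{l=1}^{n+r}(\xi_l)^l\,z^{n+r-l}.
\]
They are not all zero. Set
\[
\sigma_\xi:=\frac{\sum_{z_l\ne0}|z_l|\,\delta_{z_l/|z_l|}}{\sum_l|z_l|},\qquad v(\xi):=(\xi_{n+1},\dots,\xi_{n+r}),
\]
and let $\Delta(\xi)$ be the optimal distortion of $\sigma_\xi$ with $n$ unconstrained centers in $\C$.

\begin{lemma}\label{lem:circle}
\begin{enumerate}
\item[i)] The law $\sigma_\xi$ depends continuously on $\xi$. For $|\zeta|=1$, $\sigma_{\zeta\xi}$ is the image of $\sigma_\xi$ under multiplication by $\zeta$.
\item[ii)] If $v(\xi)=0$, then $\sigma_\xi$ has at most $n$ atoms, so that $\Delta(\xi)=0$.
\item[iii)] For every $\xi$, $\Delta(\xi)\le 2\pi^2n^{-2}(1+n/r)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The multiset of roots is continuous in $\xi$, and is multiplied by $\zeta$ when $\xi$ is. If $v(\xi)=0$, the polynomial is divisible by $z^r$. This gives i) and ii).

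For iii), we merge atoms as in Ward's method \cite{Ward}. Splitting atoms if necessary, view $\sigma_\xi$ as $n+r$ positively weighted vertices of a closed polygon of length at most $2\pi$. Suppose that $l\ge2$ vertices remain, with weights $p_i$ and side lengths $e_i$. Replacing two consecutive vertices by their barycenter does not lengthen the polygon. It increases the within-group sum of squares by
\[
\frac{p_ip_{i+1}}{p_i+p_{i+1}}e_i^2\le\frac{p_i+p_{i+1}}4e_i^2 .
\]
By the inequality of arithmetic and geometric means, this is at most $\frac1{2l}(2\pi/l)^2$ for some $i$. Hence
\[
\Delta(\xi)\le2\pi^2\sum_{l=n+1}^{n+r}l^{-3}\le\frac{2\pi^2}n\Bigl(\frac1n-\frac1{n+r}\Bigr).\qedhere
\]
\end{proof}

\subsubsection{The lower bound}

A rule which collapses one circle may use the atoms it saves to protect the others. To prevent this, we prescribe small non-zero moments. They oblige a circle to keep most of its atoms while it collapses.

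\begin{proposition}\label{prop:lower}
Every weakly robust rule has ratio $A\ge c\,\Psi$.
\end{proposition}

\begin{proof}
Set $r=\min(s,\lfloor d/2\rfloor)$ and $m=\lceil2s/r\rceil$. Then
\begin{equation}\label{eq:param}
\frac{2s}r\le m\le\frac{3s}r,\qquad\frac{kd}{s+d}\le\frac{3kr}s .
\end{equation}

\emph{Step 0: the case $m\ge k$.} Here $kr/s\le3$, so that $\kappa\le4$ and $\Psi\le400$. Let $\mu$ give mass $16^{-j}$ to the point $(4^j,0,\dots,0)$, for $1\le j\le2K$, and the remaining mass to $0$. Then $D_k(\mu)\le2K$. The $2K$ balls of radii $4^j/2$ around these points are disjoint, and each one which contains no atom of $R\mu$ costs at least $1/4$. Hence $A\ge1/8$, which suffices.

From now on $m\le k-1$. Put $n=\lfloor(k-1)/m\rfloor\ge k/(2m)$. Write $k-|Z|=n_1+\dots+n_m$ with integers $n_i\ge n$, and let $N_i=n_i+r-1$.

\emph{Step 1: a family of laws.} Let $\xi=(\xi^1,\dots,\xi^m)\in\prod_i\mathbb S_i$. Apply the construction above to $\xi^i$, with $n_i$ in place of $n$, and write $\sigma_i,v^i,\Delta_i$ for the resulting objects. For small $\eta,\delta>0$, chosen below, put
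\[
\varrho_i=(\Delta_i+\eta^2)^{-1/2}.
\]
Choose points $a_i$ such that the balls $B(a_i,2/\eta)$ are disjoint and lie in the open positive orthant. Identify the first $2r$ coordinates of $\R^d$ with $\C^r$. Let $\mu_\xi$ be the average over $i$ of the images of $\sigma_i$ under the maps
\[
z\longmapsto a_i+\varrho_i\,z\,\overline{v^i}/\max(|v^i|,\delta).
\]
By Lemma \ref{lem:circle}, $\mu_\xi$ is continuous in $\xi$, and is unchanged when $\xi^i$ is multiplied by a unit complex number. Giving $n_i$ centers to the $i$th circle shows that $D_k(\mu_\xi)\le1$.

Let $\gamma_h$ be the uniform law on $B(0,h)$, $0<h\le1$, and let $\nu_\xi=R(\mu_\xi*\gamma_h)$. The laws $\mu_\xi*\gamma_h$ are carried by one compact set and are continuous in total variation. So $\nu_\xi$ is continuous in $W_2$, and
\begin{equation}\label{eq:b}
W_2(\mu_\xi,\nu_\xi)\le b:=h+(1+h)\sqrt A .
\end{equation}

\emph{Step 2: prescribing moments.} Where $|v^i|\ge\delta$, set $u^i=v^i/|v^i|$ and
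\[
\pi_i(y)=\frac1{\varrho_i}\sum_{l=1}^ru^i_l\,(y-a_i)_l,\qquad
F_{ij}=m\int\Bigl[2-\frac{|y-a_i|}{\varrho_i}\Bigr]\pi_i(y)^j\,\nu_\xi(dy),
\]
for $1\le j\le N_i$. With $\mu_\xi$ in place of $\nu_\xi$, the last expression equals $G_{ij}:=\int z^j\sigma_i(dz)$, which is defined for all $\xi$. The integrands have Lipschitz constants proportional to $1/\varrho_i$. By \eqref{eq:b}, the vectors $F_i,G_i\in\C^{N_i}$ satisfy
\[
|F_i-G_i|\le C_0\,b\,(\Delta_i+\eta^2)^{1/2},
\]
where $C_0$ depends only on $k,K,d$.

On the compact set $\{v^i=0\}$, we have $\Delta_i=0$, and $G_i\ne0$ by (V). We can thus find $g,\delta>0$ such that, for all small $\eta$ and all $i$,
\[
|G_i|\ge2g\ \text{ if }|v^i|\le2\delta,\qquad|F_i-G_i|<g\ \text{ if }\delta\le|v^i|\le2\delta .
\]

Define $\tau_i\in\C^{N_i}$ as follows. If $n_i<r$, let $\tau_i=0$. If $n_i\ge r$, let $\tau_{ij}=(u^i_l)^j$ for $j=n_i-r+l$, $1\le l\le r$, and let the other coordinates be zero. In this second case $0<|\tau_i|\le1$. For $0<\varepsilon\le g$, put
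\[
H_i=G_i+\bigl[\,|v^i|/\delta-1\bigr]\,(F_i-G_i-\varepsilon\tau_i),
\]
with $H_i=G_i$ when $|v^i|\le\delta$. These functions satisfy the assumptions of (BU), and $H_i\ne0$ when $|v^i|\le2\delta$. Hence there is a parameter $\xi$ at which
\begin{equation}\label{eq:target}
|v^i|>2\delta\quad\text{and}\quad F_i=\varepsilon\tau_i\qquad\text{for all }i .
\end{equation}

\emph{Step 3: counting atoms.} At this parameter, let $\alpha_i$ be the number of atoms of $\nu_\xi$ in the open ball of center $a_i$ and radius $2\varrho_i$. These balls are disjoint and miss $Z$, so $\sum_i(\alpha_i-n_i)\le s-1$.

We claim that $\alpha_i\ge n_i-r+1$. This is trivial if $n_i<r$. Otherwise, the first $n_i-r$ coordinates of $F_i$ vanish. If $\alpha_i\le n_i-r$, then (V) gives $F_i=0$, contrary to \eqref{eq:target}.

Let $I=\{i:\alpha_i\le N_i\}$. It follows that
\[
(m-|I|)\,r-|I|\,(r-1)\le s-1\le mr/2,
\]
and therefore $|I|\ge m/4$.

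\emph{Step 4: collapse.} Let $\varepsilon\to0$ along a sequence for which $\xi$ converges and $I$ is constant. The number of atoms in an open ball cannot increase in the limit. At the limiting parameter, we thus have $F_i=0$ and $\alpha_i\le N_i$ for $i\in I$. By (V), every atom $y$ of $\nu_\xi$ satisfies $|y-a_i|\ge2\varrho_i$ or $\pi_i(y)=0$. The map $\pi_i$ is $1/\varrho_i$-Lipschitz and has modulus one on the $i$th circle. In both cases, $y$ is at distance at least $\varrho_i$ from this circle. Hence $b^2\ge\frac14\min_i\varrho_i^2$.

We apply Lemma \ref{lem:circle} iii), and let $\eta\to0$ and then $h\to0$. Since $n\ge kr/(6s)$,
\[
A\ge\frac{n^2}{8\pi^2}\Bigl(1+\frac nr\Bigr)\ge\frac1{8\pi^2}\Bigl(\frac{kr}{6s}\Bigr)^2\frac\kappa6 .
\]
Finally, $m<k$ gives $kr/s>2$, so that $1+kd/(s+d)\le4kr/s$ by \eqref{eq:param}.
\end{proof}

\begin{remark}
Only compactly supported laws on $\R_+^d$ were used. The obstruction is due neither to heavy tails nor to the presence of gains.
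\end{remark}

\subsection{From codebooks to continuous rules}

For the upper bound, it is enough to choose the magnitudes. A set-valued map $\Gamma$ is \emph{lower semicontinuous} (l.s.c.) if $\mu_j\to\mu$ and $x\in\Gamma(\mu)$ imply $\dist(x,\Gamma(\mu_j))\to0$. A union of l.s.c. maps is l.s.c. Michael's theorem \cite{Michael} states that an l.s.c. map from a metric space to the non-empty closed convex subsets of a Banach space has a continuous selection.

Let $\mathcal U$ be the open set $\{\mu\in\mathcal P_2:D_k(\mu)>0\}$.

\begin{lemma}\label{lem:selection}
Let $\Gamma$ be an l.s.c. map from $\mathcal U$ to the codebooks with at most $K$ points. Let $A>0$, and assume that $\int\dist(x,\Gamma(\mu))^2\mu(dx)\le A\,D_k(\mu)$ on $\mathcal U$. Then $\Pi_d(k,K)\le2A$.
\end{lemma}

\begin{proof}
Embed $\mathcal P_2$ in the dual of the space of $C^1$ functions with finite norm $|f(0)|+\sup_x|\nabla f(x)|/(1+|x|)$. On $\mathcal P_2$, the dual norm induces the topology of $W_2$. Indeed, convergence in $W_2$ implies convergence in norm by the Cauchy--Schwarz inequality, and convergence in norm implies weak convergence together with that of second moments.

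Let $\Phi(\mu)$ be the set of laws $\nu$ on $\Gamma(\mu)$ with $W_2^2(\mu,\nu)\le2A\,D_k(\mu)$. It is compact, and it is convex because $W_2^2(\mu,\cdot)$ is convex. The nearest-neighbor image of $\mu$ satisfies the constraint strictly, so the laws which do so are dense in $\Phi(\mu)$. Take such a law, let $\mu_j\to\mu$, and move each atom to a nearest point of $\Gamma(\mu_j)$. The resulting laws converge to the given one, and belong to $\Phi(\mu_j)$ for large $j$. Thus $\Phi$ is l.s.c., and it has a continuous selection $R$ on $\mathcal U$.

Put $R\mu=\mu$ outside $\mathcal U$. The bound $W_2^2(\mu,R\mu)\le2A\,D_k(\mu)$ holds everywhere, and it gives continuity at these remaining laws.
\end{proof}

\subsection{Centers for the short components}

\subsubsection{A local scale}

Set $s'=\min(k,\lceil s/2\rceil)$ and $K'=k+s'-1$. Then
\begin{equation}\label{eq:budget}
K'\le2k,\qquad K'+\lfloor s/2\rfloor\le K,\qquad k/s'\le2\kappa .
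\end{equation}
For $\mu\in\mathcal U$, let $\lambda=2D_k(\mu)/s'$. Define $\rho_0(x)\ge\sqrt\lambda$ and $\rho(x)$ by
\[
\int\bigl(\rho_0(x)^2-|y-x|^2\bigr)_+\,\mu(dy)=\lambda,\qquad\rho(x)=\min\{\rho_0(x),\dist(x,Z)\},
\]
with $\dist(x,\emptyset)=\infty$. The integral is a continuous unbounded function of the radius, strictly increasing where it is positive, so $\rho_0$ is well defined. It is a quadratic version of the radius of Mettu and Plaxton \cite{MP}.

\begin{lemma}\label{lem:radius}
\begin{enumerate}
\item[i)] The function $\rho$ is $1$-Lipschitz, and $\int\rho^2d\mu\le6\kappa D_k(\mu)$.
\item[ii)] At most $K'$ balls of the form $B(x,2\rho(x))$ can be pairwise disjoint.
\item[iii)] There is a set $S$ with $|S|\le K'$ and $\dist(x,S)\le6\rho(x)$ for all $x$.
\item[iv)] If $\mu_j\to\mu$ in $\mathcal U$, the corresponding functions $\rho^j$ converge locally uniformly to $\rho$, and $\rho\le3\rho^j$ on $\R^d$ for large $j$.
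\end{enumerate}
\end{lemma}

\begin{proof}
i) Moving $x$ by a distance $h$ and increasing the radius by $h$ does not decrease the integrand. So $\rho_0$ and $\rho$ are $1$-Lipschitz. Let $V$ be a Voronoi cell, of mass $p>0$, of a codebook $\Gamma$ with $|\Gamma|\le k$. We have $p\rho_0(x)^2\le\lambda+\int_V|y-x|^2\mu(dy)$. Integrating over $V$ against $\mu(dx)/p$ gives
\[
\int_V\rho_0^2\,d\mu\le\lambda+2\int_V\dist(x,\Gamma)^2\mu(dx).
\]
Summing over the cells and taking the infimum over $\Gamma$, we get $\int\rho^2d\mu\le k\lambda+2D_k(\mu)\le6\kappa D_k(\mu)$.

ii) Suppose that $k+s'$ such balls are disjoint. Any codebook with at most $k$ points misses at least $s'$ of them. A missed ball does not meet $Z$, so $\rho(x)=\rho_0(x)$ at its center. It contributes at least $\rho(x)^2\mu(B(x,\rho(x)))\ge\lambda$ to the distortion. Thus $D_k(\mu)\ge s'\lambda=2D_k(\mu)$, which is absurd.

iii) Start with $S=Z$. As long as there are points whose ball $B(x,2\rho(x))$ misses the balls of the points of $S$, add one of them for which $\rho$ is at most twice the infimum over all such points. This infimum is at least $\sqrt\lambda$. By ii), the process stops with $|S|\le K'$. For any $x$, the first point $a\in S$ whose ball meets that of $x$ has $\rho(a)\le2\rho(x)$. Hence $|x-a|\le6\rho(x)$.

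iv) The defining integrals and $\lambda$ converge, so $\rho_0^j\to\rho_0$ pointwise. The convergence is locally uniform since these functions are $1$-Lipschitz. Next,
\[
\int\bigl(|x|^2/4-|y-x|^2\bigr)_+\mu_j(dy)\le\int_{|y|\ge|x|/2}|y|^2\mu_j(dy),
\]
which tends to $0$ as $|x|\to\infty$, uniformly in $j$. Outside a fixed ball, we thus have $\rho_0^j(x)\ge|x|/2$ and $\rho_0(x)\le3|x|/2$. Inside this ball, $\rho_0\le3\rho_0^j$ for large $j$ by uniform convergence. The inequality passes from $\rho_0$ to $\rho$.
\end{proof}

\subsubsection{Averaged barycenters}

We now group the points as single linkage does. Its stability is known from \cite{CM}, and the task here is to extract centers from it. Let
\[
\phi(y)=\inf_x\max\{\rho(x),|x-y|/2\}.
\]
This function is continuous, and $0\le\phi\le\rho$. The set $\{\phi<t\}$ is the union of the open balls of radius $2t$ centered in $\{\rho<t\}$. For $t>\phi(x)$, let $O(x,t)$ be the connected component of $x$ in this set. Lemma \ref{lem:radius} has three consequences.
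\begin{itemize}
\item[(O1)] We have $\diam O(x,t)\le16K't$, because $\{\phi<t\}$ is covered by the balls of radius $8t$ centered in $S$.
\item[(O2)] At most $K'$ components, of whatever levels, can be pairwise disjoint, because each contains a ball $B(x,2\rho(x))$.
\item[(O3)] If $\mu_j\to\mu$ in $\mathcal U$, then $\phi_j\to\phi$ locally uniformly, because the infimum may be restricted to $|x-y|\le2\rho^j(y)$.
\end{itemize}

\begin{proposition}\label{prop:short}
There is an l.s.c. map $\Gamma_1$ from $\mathcal U$ to the codebooks with at most $K'$ points such that
\begin{equation}\label{eq:short}
\dist(x,\Gamma_1(\mu))\le\diam O(x,2t)\qquad\text{whenever }t>\phi(x).
\end{equation}
\end{proposition}

\begin{proof}
Let $b(x,t)$ be the barycenter of $O(x,t)$ for Lebesgue measure, and let
\[
\beta(x,t)=\frac1t\int_t^{2t}b(x,u)\,du .
\]
For almost every $t$, $t\,\partial_t\beta=2b(x,2t)-b(x,t)-\beta(x,t)$. The three points on the right lie in the closed convex hull of $O(x,2t)$. By (O1), $\beta(x,\cdot)$ is therefore $64K'$-Lipschitz. Let $\beta(x)$ be its limit as $t\downarrow\phi(x)$.

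Call $z$ a \emph{pit} if it minimizes $\phi$ on $O(z,t)$ for some $t>\phi(z)$, and set
\[
\Gamma_1(\mu)=\{\beta(z):z\text{ is a pit}\}.
\]
Every $O(x,t)$ contains a pit $z$, since it is bounded and $\phi=t$ on its boundary. The point $\beta(z)$ lies in the closed convex hull of $O(x,2t)$, which proves \eqref{eq:short}. If $Z=\{0\}$, then $\phi(0)=0$, so that $0$ is a pit, and $\beta(0)=0$ by (O1).

\emph{Cardinality.} Let $z,z'$ be pits with $\phi(z')\le\phi(z)$. Suppose that $O(z,\phi(z)+\varepsilon)$ meets $O(z',\phi(z')+\varepsilon)$ for every $\varepsilon>0$. Then $z'\in O(z,t)$ for all $t>\phi(z)$. As $z$ is a pit, $\phi(z')=\phi(z)$, and so $\beta(z')=\beta(z)$. Consequently, finitely many pits with distinct values of $\beta$ lie in pairwise disjoint components. By (O2), $|\Gamma_1(\mu)|\le K'$.

\emph{Lower semicontinuity.} Let $\mu_j\to\mu$, and let $z$ be a pit for $\mu$. If $\phi(z)<u'<u<u''$, then by (O3), for large $j$, we have $\phi_j<u$ on $O(z,u')$ and $\phi_j>u$ on the boundary of $O(z,u'')$. Hence
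\begin{equation}\label{eq:sandwich}
O(z,u')\subset O_j(z,u)\subset O(z,u'').
\end{equation}
So $b_j(z,u)\to b(z,u)$ at each continuity point of the monotone function $u\mapsto\operatorname{vol}O(z,u)$. By dominated convergence, $\beta_j(z,t)\to\beta(z,t)$ for all $t>\phi(z)$.

Take $t=\phi(z)+\varepsilon$, with $\varepsilon$ so small that $z$ minimizes $\phi$ on $O(z,t+\varepsilon)$. Choose a pit $z_j\in O_j(z,t)$ for $\mu_j$. By \eqref{eq:sandwich} and (O3), $\phi_j(z_j)\ge t-2\varepsilon$ for large $j$. Since $\beta_j(z_j,t)=\beta_j(z,t)$, the Lipschitz bound gives
\[
\limsup_j|\beta_j(z_j)-\beta(z)|\le192K'\varepsilon .
\]
As $\varepsilon$ is arbitrarily small, $\dist(\beta(z),\Gamma_1(\mu_j))\to0$.
\end{proof}

\subsection{Centers for the long components}

The bound \eqref{eq:short} is poor when a component is much longer than its level. We first cover such components by continuous weights of small total mass, and then turn these weights into points.

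Let $\Lat=d^{-1/2}\mathbb Z^d$, so that each point of $\R^d$ is within distance $1/2$ of $\Lat$. A \emph{weight} is a finitely supported function $w:\Lat\to\R_+$, viewed as a measure of total mass $|w|$. Weights are given the topology of pointwise convergence.

\subsubsection{A fractional cover}

Fix $M\ge320$. For $t\in2^{\mathbb Z}$ with $t>\phi(x)$, call the pair $(x,t)$ \emph{long} if $\diam O(x,2t)>Mt$.

\begin{lemma}\label{lem:fractional}
There are weights $w_t(\mu)$, $t\in2^{\mathbb Z}$, continuous in $\mu\in\mathcal U$, such that $\sum_t|w_t|\le2560\,k/M$ and
\[
w_t\bigl(B(x/(Mt),1)\bigr)\ge1\qquad\text{for every long pair }(x,t).
\]
\end{lemma}

\begin{proof}
Both requirements are preserved by convex combinations. By a locally finite partition of unity on $\mathcal U$, it suffices to find constant weights which work in a neighborhood of a given law $\mu^0$.

Let $S$ be the set attached to $\mu^0$ by Lemma \ref{lem:radius} iii). By part iv), for all $\mu$ near $\mu^0$ we have $\dist(\cdot,S)\le18\rho$. So $\{\phi<2t\}$ is covered by the open balls of radius $40t$ centered in $S$, for every $t$.

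Take a minimum spanning tree of $S$, and let $\mathcal T_t$ be the forest made of its edges of length at most $80t$. Recall that two points of $S$ which are linked by a chain in $S$ with steps at most $80t$ are joined in $\mathcal T_t$. Let $S_t$ be the set of points of $S$ which are joined in $\mathcal T_t$ to a point at distance at least $Mt/4$. Let $V_t$ be a maximal $Mt/4$-separated subset of $S_t$.

If $(x,t)$ is long, there is $y\in O(x,2t)$ with $|x-y|>Mt/2$. Choose $a,a'\in S$ at distance less than $40t$ from $x,y$. By connectedness, they are joined in $\mathcal T_t$, and $|a-a'|\ge Mt/2-80t\ge Mt/4$. Hence $a\in S_t$, and $\dist(x,V_t)\le40t+Mt/4\le Mt/2$.

The open balls of radius $Mt/8$ centered in $V_t$ are disjoint. When the edges $e$ are drawn as segments, each of these balls contains a length at least $Mt/8$ of $\mathcal T_t$. Therefore
\[
\sum_t|V_t|\le\frac8M\sum_e|e|\sum_{t\ge|e|/80}\frac1t\le\frac{1280K'}M\le\frac{2560k}M .
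\]
To obtain $w_t$, put a unit mass at a nearest lattice point of each point of $V_t/(Mt)$.
\end{proof}

\subsubsection{A random covering}

We need a family of cells in which nearby points share many cells, while no small configuration has many cells containing two distant points. As in locality-sensitive hashing \cite{AI}, a cell is cut out by a ball in a Gaussian projection. The cells are drawn independently of each other, so that one draw works for all configurations.

\begin{lemma}\label{lem:cells}
Let $N\ge2$ be an integer, $H=16(N+2)d$ and $J=2400\,d\log H$. There are $L\le C\sqrt{\log(Nd)}$ and a family of finite subsets of $\Lat$, called cells and counted with multiplicity, such that:
\begin{enumerate}
\item[i)] each point of $\Lat$ belongs to at most $2J$ cells;
\item[ii)] any $x,x'\in\Lat$ with $|x-x'|\le2$ belong to at least $J/4$ common cells;
\item[iii)] for each $V\subset\Lat$ with $|V|\le N$, at most $d|V|$ cells contain two points of $V$ at distance more than $L$.
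\end{enumerate}
\end{lemma}

\begin{proof}
Set $q=\lceil\log(4HJN^2)\rceil$, $L=80\sqrt q$ and $h=8\sqrt d$. For a $q\times d$ matrix $G$, $z\in\R^q$ and $y\in\R^d$, consider the set
\[
\{x\in\Lat:\ x\in y+[0,h)^d,\ |Gx-z|\le8q\}.
\]
Give $G$ independent standard Gaussian entries. Give $y$ and $z$ Lebesgue measure, divided respectively by $h^d$ and by the volume of the ball of radius $8q$ in $\R^q$. For a finite non-empty $E\subset\Lat$, let $\omega(E)$ be the product measure of the triples $(G,z,y)$ which produce $E$. The function $\omega$ is invariant under lattice translations.

Let $\omega(x,x')=\sum_{E\ni x,x'}\omega(E)$, so that $\omega(x,x)=1$. Translation by $v=x-x'$ moves a fraction at most $\sqrt d\,|v|/h$ of the cube out of itself. For the ball, translated by $Gv$, the fraction is at most $\sqrt q\,|Gv|/(8q)$, since the ratio of the volumes of the unit balls of $\R^{q-1}$ and $\R^q$ is at most $\sqrt q$. As $\mathbb E|Gv|\le\sqrt q\,|v|$,
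\[
\omega(x,x')\ge(1-|v|/8)^2\ge1/2\qquad\text{if }|v|\le2 .
\]
On the other hand, the Chernoff bound for the $\chi^2$ law gives
\[
\omega(x,x')\le P(|Gv|\le16q)\le P(\chi_q^2\le q/25)\le(e/25)^{q/2}\le e^{-q}\qquad\text{if }|v|>L .
\]

The sublattice $(N+2)h\,\mathbb Z^d$ of $\Lat$ acts on finite sets by translation. Independently for each orbit, draw a Poisson variable with mean $J\omega(E)$, and give this multiplicity to all sets $E$ of the orbit.

Call $V$ \emph{linked} if it is connected for the relation $|x-x'|_\infty\le h$. A cell meets at most one linked component of a given set, so it suffices to obtain iii) for linked sets. A linked set $V$ of size $l\le N$ has $\ell_\infty$-diameter at most $Nh$. Hence the sets $E$ with $\omega(E)>0$ which meet $V$ lie in distinct orbits, and the numbers in i)--iii) are Poisson variables. Moreover, up to the action of the sublattice, there are at most $H^{dl}$ linked sets of size $l$.

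By the Poisson tail bounds, i) or ii) fails with probability at most $H^{2d}(e^{-J/3}+e^{-J/16})<1/2$. The variable in iii) has mean at most $JN^2e^{-q}\le1/(4H)$, so it exceeds $dl$ with probability at most $(4H)^{-dl}$. Thus iii) fails with probability at most $\sum_{l\ge1}4^{-dl}<1/2$. Some draw has all three properties.
\end{proof}

\subsubsection{Rounding weights to points}

\begin{definition}
A \emph{rounding with budget $Q$ and reach $\ell\ge1$} is an l.s.c. map which assigns to each weight with $|w|\le8k$ a set $\mathcal R(w)\subset\R^d$ of at most $Q|w|$ points, such that for all $x\in\R^d$
\[
w(B(x,1))\ge1\quad\Longrightarrow\quad\dist(x,\mathcal R(w))\le\ell .
\]
\end{definition}

\begin{example}\label{ex:grid}
Let $n_d$ be the largest number of lattice points in a unit ball. Then $\mathcal R(w)=\{x\in\Lat:w(x)>1/(2n_d)\}$ is a rounding with budget $2n_d$ and reach $1$.
\end{example}

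This budget is exponential in $d$. The next result makes it almost linear. Its proof removes the mass by successive passes, in the manner of the decoding of expander codes \cite{SS}.

\begin{proposition}\label{prop:rounding}
There is a rounding with budget $Q\le Cd\log(kd)$ and reach $\ell\le C\sqrt{\log(kd)}$.
\end{proposition}

\begin{proof}
Let $n=8k$, and take the cells of Lemma \ref{lem:cells} with $N=128n$.

\emph{Step 1: one pass.} For a cell $E$ and $x\in E$, set
\[
g_E(x)=w(E\cap B(x,L))-w(E)/2 .
\]
Call $E$ \emph{active} if $g_E(x)>1/256$ for some $x\in E$. An active cell emits one point, the barycenter of $E$ with weights $(g_E-1/256)_+$. Two points at which $g_E>0$ are at distance at most $2L$, since their balls both carry more than half of $w(E)$. So the emitted point is within $2L$ of every $x\in E$ with $g_E(x)>1/256$.

An active cell has $w(E)>1/128$, while $\sum_Ew(E)\le2J|w|$. At most $256J|w|$ points are therefore emitted. The pass ends by replacing $w$ with
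\begin{equation}\label{eq:pass}
w'(x)=w(x)\,\bigl[2w(B(x,2))-1\bigr]\prod_{E\ni x}\bigl[2-256\,g_E(x)\bigr].
\end{equation}
All sums and products involved are finite. Hence $w'$ is continuous in $w$, and the emitted set is l.s.c. in $w$.

\emph{Step 2: a pass halves the mass.} For $w(E)>0$, let $p_E$ be the probability that two independent points, drawn from $w$ conditioned on $E$, are at distance more than $L$.

Suppose that $w'(x)>0$. Then $w(B(x,2))>1/2$. By Lemma \ref{lem:cells} ii), the ratios $w(E\cap B(x,2))/w(B(x,2))$, summed over the cells containing $x$, give at least $J/4$. There are at most $2J$ ratios, each at most $1$, so at least $J/8$ of them are at least $1/16$. The corresponding cells have $w(E)\ge1/32$. By \eqref{eq:pass}, they also have $g_E(x)<1/128\le w(E)/4$, that is, $w(E\setminus B(x,L))>w(E)/4$. Multiplying by $w(x)$ and summing over these $x$, we obtain
\begin{equation}\label{eq:survivors}
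\frac J8|w'|\le4\sum_{E:\,w(E)\ge1/32}\ \sum_{x\in E}w(x)\frac{w(E\setminus B(x,L))}{w(E)}
=4\sum_{E:\,w(E)\ge1/32}w(E)\,p_E .
\end{equation}

Let $1/32\le u\le|w|$, and $l=\lceil|w|/u\rceil\le2|w|/u\le N/2$. Draw two independent i.i.d. samples of size $l$ from $w/|w|$. A cell with $w(E)\ge u$ is hit by both samples with probability at least $(1-1/e)^2>1/3$. Given this event, the two first hits are at distance more than $L$ with probability $p_E$. Apply Lemma \ref{lem:cells} iii) to the set of sampled points and take expectations:
\[
\sum_{E:\,w(E)\ge u}p_E\le6dl\le12\,d|w|/u .
\]
The cells with $u\le w(E)<2u$ thus contribute at most $24d|w|$ to the last sum in \eqref{eq:survivors}. There are at most $\log_2(64n)$ values $u=2^i/32\le|w|$ with $i\ge0$. By the choice of $J$,
\[
|w'|\le\frac{768\,d\log_2(64n)}J\,|w|\le\frac{|w|}2 .
\]

\emph{Step 3: iteration.} Repeat the pass, and let $\mathcal R(w)$ be the set of all emitted points. This map is l.s.c., and $|\mathcal R(w)|\le512J|w|$. Once the mass is at most $1/2$, the next weight is zero by \eqref{eq:pass}.

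Let $w(B(x,1))\ge1$. Consider the first pass which changes the weight at some point $x'\in B(x,1)$. At the start of this pass, $B(x',2)$ has mass at least $1$, so the first bracket in \eqref{eq:pass} equals $1$ at $x'$. Hence $g_E(x')>1/256$ for some cell $E\ni x'$, and this cell emits a point within $1+2L$ of $x$. We may take $Q=512J$ and $\ell=1+2L$.
\end{proof}

\subsection{Main result}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $K\ge k\ge2$, $s=K-k+1$, and $Z=\emptyset$ or $Z=\{0\}$. Set
\[
\Psi=\frac Ks\Bigl(1+\frac{kd}{s+d}\Bigr)^2 .
\]
\begin{enumerate}
\item[i)] Every weakly robust rule has ratio at least $c\,\Psi$. In particular, $\Pi_d(k,K)\ge c\,\Psi$.
\item[ii)] $\Pi_d(k,K)\le C\,\Psi\log^3(kd)$.
\item[iii)] If $s\le d$, then $\Pi_d(k,K)\le C\,\Psi$.
\item[iv)] $\Pi_d(k,K)\le C_d\,\Psi$, where $C_d$ depends only on $d$.
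\end{enumerate}
\end{theorem}

\begin{proof}
Part i) is Proposition \ref{prop:lower}.

Letting $t\downarrow\rho(x)$ in \eqref{eq:short} and using (O1), we get $\dist(x,\Gamma_1(\mu))\le32K'\rho(x)\le64k\rho(x)$. By Lemmas \ref{lem:radius} i) and \ref{lem:selection}, $\Pi_d(k,K)\le C\kappa k^2$. If $s\le d$, then $\Psi\ge\kappa k^2/4$. This proves iii), as well as ii) and iv) in this case.

Let now $s>d$. Take a rounding with budget $Q$ and reach $\ell$, and apply Lemma \ref{lem:fractional} with $M=320+5120\,Qk/s$. Then $|w_t|\le8k$ for every $t$, and we may define
\[
\Gamma(\mu)=\Gamma_1(\mu)\cup\bigcup_{t\in2^{\mathbb Z}}Mt\cdot\mathcal R\bigl(w_t(\mu)\bigr).
\]
This map is l.s.c. The union over $t$ has at most $2560\,Qk/M<s/2$ points, so $|\Gamma(\mu)|\le K$ by \eqref{eq:budget}.

If $\rho(x)=0$, then $x\in Z\subset\Gamma(\mu)$. Otherwise, choose $t\in2^{\mathbb Z}$ with $\rho(x)<t\le2\rho(x)$. If $(x,t)$ is not long, \eqref{eq:short} provides a point of $\Gamma(\mu)$ within $Mt$ of $x$. If it is long, the rounding provides one within $Mt\ell$. In all cases,
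\[
\dist(x,\Gamma(\mu))\le2M\ell\,\rho(x).
\]
By Lemmas \ref{lem:radius} i) and \ref{lem:selection},
\[
\Pi_d(k,K)\le48\,\kappa M^2\ell^2\le C\kappa\Bigl(1+\frac{Qk}s\Bigr)^2\ell^2 .
\]
Since $kd/s\le2kd/(s+d)$, Proposition \ref{prop:rounding} gives ii), and Example \ref{ex:grid} gives iv).
\end{proof}

\section{Comparison of regimes and empirical aspects}\label{sec:regimes}

\subsection{What spare scenarios buy}

We spell out Theorem \ref{thm:main} in four situations, always with $d\ge2$. The sign $\asymp$ means equality up to universal constants.

\begin{example}[Fewer spare scenarios than risk factors]
If $K-k<d$, then
\[
\Pi_d(k,K)\asymp\frac{k^2K}{K-k+1}.
\]
The right-hand side is never below $k^2$. So no number of scenarios chosen as a function of $k$ alone gives a ratio $o(k^2)$ in all dimensions.
\end{example}

\begin{example}[A proportional reserve]
If $K=(1+\varepsilon)k$ with $1/k\le\varepsilon\le1$, then $\Psi\asymp\varepsilon^{-1}\min(k,d/\varepsilon)^2$. In particular,
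\[
c\min(k,d)^2\le\Pi_d(k,2k)\le C\min(k,d)^2\log^3(kd).
\]
\end{example}

\begin{example}[Fixed dimension]
Up to constants depending on $d$, the price is $(K/(K-k+1))^3$. It stays bounded as $k\to\infty$ if and only if $(K-k+1)/k$ stays bounded away from zero.
\end{example}

\begin{example}[Many scenarios]
If $K\ge kd$, then $\Pi_d(k,K)\le C\log^3(kd)$. Conversely, a continuous rule with ratio $A$ requires $K+d\ge c\,kd/\sqrt A$.
\end{example}

\subsection{Estimation from a sample}

In practice the law is known only through data. Call a rule $R$ \emph{uniformly estimable} if there are estimators $\widehat R_n$, based on $n$ i.i.d. observations from $\mu$, such that for every compact set $F$ and every $\varepsilon>0$,
\[
\sup_{\mu(F)=1}P_\mu\bigl(W_2(\widehat R_n,R\mu)>\varepsilon\bigr)\longrightarrow0 .
\]
No continuity is assumed of $R$ or of $\widehat R_n$.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, all its bounds hold for the infimum of the ratios of uniformly estimable rules.
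\end{corollary}

\begin{proof}
A continuous rule is uniformly continuous on the compact set of laws carried by $F$. On this set, empirical measures converge in probability for $W_2$, uniformly in $\mu$. Applying the rule to the empirical measure shows that it is uniformly estimable.

Conversely, let $R$ be uniformly estimable, and choose $n$ such that the supremum above is at most $1/3$. Let $\mu,\mu'$ be carried by $F$ and at total variation distance less than $1/(3n)$. The laws of the two samples are then at distance less than $1/3$. So, with positive probability under $\mu$, the estimator is within $\varepsilon$ of both $R\mu$ and $R\mu'$. Hence $W_2(R\mu,R\mu')\le2\varepsilon$, and $R$ is weakly robust.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

We have measured the worst-case cost of asking that the quantization of a risk vector, in dimension $d\ge2$, depend continuously on its law. One formula describes this cost for all $K\ge k\ge2$, up to a factor of order $\log^3(kd)$. It gives the exact order when the dimension is fixed, and when the dimension exceeds the number of spare scenarios. The same formula governs the summaries which can be estimated uniformly from data. A reserve proportional to the number of scenarios keeps the cost bounded for a fixed number of risk factors, but not when both numbers grow.

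\subsection{Perspective: towards effective robust rules}

\begin{enumerate}
\item[(a)] The logarithmic factor.

We do not know whether it is needed in Theorem \ref{thm:main} ii). It enters only through Proposition \ref{prop:rounding}. A rounding with budget $Cd$ and reach $C$ would remove it.

\item[(b)] Computation and modulus of continuity.

Our upper bounds are existence results, which rely on a partition of unity and on Michael's theorem. They provide neither an algorithm nor a rate of estimation. It would be useful to know which modulus of continuity is compatible with a ratio of order $\Psi$.

\item[(c)] Restricted models.

The laws behind the lower bound are concentrated near unions of circles. It remains to find the price of robustness within the usual parametric and shape-constrained families of loss models.
\end{enumerate}

\end{document}
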